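\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Gr}{Gr}
\renewcommand{\labelenumi}{\arabic{enumi})}

\title{The limits of the openness hypothesis for equilibria of fuzzy abstract economies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equilibrium theorems for fuzzy abstract economies with w-upper semicontinuous correspondences assume that the set $W_i$ of states at which agent $i$ has a feasible improvement is open. We determine how far this can be weakened on metrizable compact convex state spaces. With one agent, a set $W$ guarantees an equilibrium if and only if every continuum meeting $W$ and its complement meets $\cl W\setminus W$. With two or more agents, the weakest condition on the individual sets, among those inherited by relatively open subsets and by cylinders, is $W_i\subset\inte\cl W_i$. Both results come from a criterion in terms of rays, which is exact for hereditary conditions on the whole family $(W_i)$.
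\end{abstract}

\section{Introduction}

Zadeh's fuzzy sets [17] allow constraints and preferences to hold to a degree. The abstract economy of Debreu [3], in the form given to it by Yuan [15], therefore has a natural fuzzy version. Patriche [12] gave three equilibrium theorems for this model, and their crisp counterparts appear in Herv\'es-Beloso and Patriche [7]. The correspondences in these theorems may be far from continuous. However, all three theorems assume that the \emph{improvement set} $W_i$, consisting of the states at which agent $i$ has a feasible and preferred action, is open.

This hypothesis has a long history. It occurs in Aubin's theorem on quasi-variational inequalities [1, Chapter 6], in Tan and Yuan [14] and in Yuan and Tarafdar [16]. The later theory built on the continuous inclusion property of He and Yannelis [6], surveyed in [8], keeps it implicitly, since that property provides improvements on a whole neighborhood of each point of $W_i$. We know of no earlier description of the sets that can replace the open sets.

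We give such a description, keeping the other hypotheses of [12, Theorem 2]. Let the state space $X$ be compact, convex and metrizable.
\begin{enumerate}
\item If there is no equilibrium, then $X$ contains a ray in a special position relative to the sets $W_i$, which we call a \emph{trap} (Theorem 1). This holds for a wider class of economies, including generalized games with continuous payoffs, concave in the player's own action, whose constraints are only upper semicontinuous with nonempty compact convex values.
\item With one agent, a set $W$ guarantees an equilibrium if and only if every continuum meeting $W$ and $X\setminus W$ meets $\cl W\setminus W$ (Theorem 3). Such a set may be nowhere dense. For every other set $W$ we construct an economy on $X$ without equilibrium whose improvement set is exactly $W$.
\item With finitely or countably many agents, consider conditions on the family $(W_i)$ which, like openness, pass to relatively open subsets and survive the addition of idle coordinates. Such a condition guarantees an equilibrium if and only if it excludes traps (Theorem 4).
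\item Among conditions on the individual sets that pass to relatively open subsets and to cylinders, the weakest that works for two or more agents is $W_i\subset\inte\cl W_i$ (Theorem 5). One agent may use the weaker condition in 2) instead, but two may not.
\end{enumerate}
The condition $W_i\subset\inte\cl W_i$ is sufficient even without metrizability, for any set of agents (Theorem 2). The same conclusions hold for [12, Theorem 3]. By contrast, in the theorem on the e-USCS-property [12, Theorem 4], every non-open set admits a one-agent counterexample.

Several ideas in the proofs are borrowed. Adding separating functionals to a concave gain function is the device used for Aubin's theorem [1]. We let the weight of the gain function tend to zero and follow the solutions with Browder's continuation theorem [2]. Our counterexamples adapt Klee's construction of a map without fixed points by shifting along a ray [10].

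Section 2 fixes the notation and proves three topological lemmas. Section 3 introduces traps and the crossing property. Section 4 contains the model, the existence theorems and the counterexamples.

\section{Preliminaries and notation}

A \emph{compact convex set} is a nonempty compact convex subset of a Hausdorff locally convex space. When it is metrizable, $d$ denotes a compatible metric bounded by $1$. We write $\cl$, $\inte$ and $\co$ for closure, interior and convex hull. Interiors are relative to the compact convex set under discussion. A \emph{continuum} is a nonempty compact connected set.

A correspondence $T:X\to 2^Y$ may have empty values. It is \emph{closed} if its graph $\Gr T$ is closed, and $\overline T$ denotes the correspondence with graph $\cl\Gr T$. A closed correspondence between compact Hausdorff spaces is upper semicontinuous, and the set on which it is nonempty is closed.

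We use two fixed point theorems.

\medskip\noindent\textbf{Fan--Glicksberg theorem} [4], [5]. \emph{A closed correspondence from a compact convex set to itself with nonempty convex values has a fixed point.}

\medskip\noindent\textbf{Browder's theorem} [2], see also [13]. \emph{Let $\Delta$ be a finite-dimensional simplex and let $f:\Delta\times[0,1]\to\Delta$ be continuous. Then $\{(\lambda,t):f(\lambda,t)=\lambda\}$ contains a continuum meeting $\Delta\times\{0\}$ and $\Delta\times\{1\}$.}

\medskip
The first lemma is the corresponding form of Ky Fan's inequality. Its proof uses Nash's map [11].

\begin{lemma}
Let $X$ be a metrizable compact convex set. Let $g:X\times[0,1]\times X\to\mathbb R$ be continuous and concave in the last variable, with $g(x,t,x)=0$. Then
\[
\Sigma=\{(x,t): g(x,t,y)\le 0\text{ for all }y\in X\}
\]
contains a continuum meeting $X\times\{0\}$ and $X\times\{1\}$.
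\end{lemma}

\begin{proof}
Let $y^1,y^2,\dots$ be dense in $X$, and fix $n$. For $\lambda$ in the standard simplex of $\mathbb R^n$, put $x(\lambda)=\sum_k\lambda_ky^k$ and $c_k=\max\{0,g(x(\lambda),t,y^k)\}$. Define
\[
f(\lambda,t)_k=\frac{\lambda_k+c_k}{1+\sum_jc_j}.
\]
At a fixed point, $c_k=\lambda_k\sum_jc_j$. If $\sum_jc_j>0$, then $g(x(\lambda),t,y^k)>0$ whenever $\lambda_k>0$, and concavity gives $g(x(\lambda),t,x(\lambda))>0$. Hence all $c_k$ vanish.

Browder's theorem thus gives a continuum $L_n\subset X\times[0,1]$ which meets both ends and on which $g(x,t,y^k)\le0$ for $k\le n$. A subsequence of $(L_n)$ converges in the Hausdorff metric to a continuum meeting both ends. On this continuum $g(x,t,y^k)\le 0$ for every $k$, so it lies in $\Sigma$.
\end{proof}

A \emph{ray} in a metrizable compact convex set $Z$ is a continuous map $\gamma:[0,\infty)\to Z$, not necessarily injective. Its \emph{limit set} $\omega(\gamma)$ consists of the limits of the convergent sequences $\gamma(s_n)$ with $s_n\to\infty$. This set is nonempty and compact, and $\gamma$ eventually stays in each of its neighborhoods. The union $\gamma([0,\infty))\cup\omega(\gamma)$ is a continuum.

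\begin{lemma}
Let $Z$ be a metrizable compact convex set, $M\subset Z$ a closed set and $L$ a continuum meeting $M$ and $Z\setminus M$. Let $\Omega$ be open, with $L\setminus M\subset\Omega\subset Z\setminus M$. Then there is a ray $\gamma$ in $\Omega$ with $\omega(\gamma)\subset L\cap M$.
\end{lemma}

\begin{proof}
For $n\ge0$ let $L_n=\{z\in L:2^{-n-1}\le d(z,M)\le 2^{-n}\}$. Cover $L_n$ by finitely many convex subsets of $\Omega$ which are open in $Z$, meet $L_n$ and have diameter less than $2^{-n-2}$. Call them the cells of level $n$. On such a cell $2^{-n-2}<d(\cdot,M)<2^{-n+1}$, so each cell meets only finitely many others.

Join two cells by an edge if they intersect, and take a component of the resulting graph. Suppose that it is finite, and let $U$ be the union of its cells. Then $\cl U\cap M=\emptyset$. Each point of $L\cap\cl U$ therefore lies in a cell. That cell meets $U$, so it belongs to the component. Thus $L\cap U$ is a nonempty, proper, open and closed subset of $L$, which is impossible.

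By K\"onig's lemma there are distinct cells $U_0,U_1,\dots$ and points $z_k\in U_k\cap U_{k+1}$. Let $\gamma$ run on $[k,k+1]$ along the segment from $z_k$ to $z_{k+1}$, which lies in $U_{k+1}$. The levels of the $U_k$ tend to infinity. Hence $d(\gamma(s),L)\to0$ and $d(\gamma(s),M)\to0$.
\end{proof}

The next lemma is a relative version of Klee's construction [10].

\begin{lemma}
Let $\gamma$ be a ray in a metrizable compact convex set $Z$, and let $C=\omega(\gamma)$. Let $M\supset C$ be a closed set which $\gamma$ does not meet. Then there is a continuous map $f:Z\setminus C\to Z$ without fixed points such that $f=\gamma(0)$ on $M\setminus C$.
\end{lemma}

\begin{proof}
For $n\ge 0$ choose a continuous $\chi_n:Z\to[0,1]$ which equals $1$ on $\gamma([n,n+1])$, vanishes on $M$, and vanishes at all points at distance at least $2^{-n}$ from $\gamma([n,n+1])$. Each point outside $C$ has a neighborhood on which all but finitely many $\chi_n$ vanish. So $\tau=\sum_n(n+2)\chi_n$ is continuous on $Z\setminus C$. It vanishes on $M\setminus C$, and $\tau(\gamma(s))>s$ for all $s$.

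Put $f=\gamma\circ\tau$. If $f(z)=z$ and $s=\tau(z)$, then $z=\gamma(s)$, and we obtain the contradiction $s=\tau(\gamma(s))>s$.
\end{proof}

\section{Traps and the crossing property}

A subset $W$ of a topological space is usually called \emph{preopen}, or locally dense, if $W\subset\inte\cl W$. Open sets and dense sets are preopen. In the rest of this section, $X$ is a metrizable compact convex set.

\begin{definition}
A set $W\subset X$ has the \emph{crossing property} if every continuum in $X$ meeting both $W$ and $X\setminus W$ meets $\cl W\setminus W$.
\end{definition}

\begin{definition}
A ray $\gamma$ in $X$ is a \emph{trap} for a family $(W_i)_{i\in I}$ of subsets of $X$ if:
\begin{enumerate}
\item[(T1)] $\omega(\gamma)\subset\bigcup_iW_i$;
\item[(T2)] for no $i$ is there a sequence $s_n\to\infty$ such that the points $\gamma(s_n)$ lie in $\cl W_i$ and converge to a point of $W_i$.
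\end{enumerate}
\end{definition}

\begin{proposition}
For $W\subset X$ the following are equivalent:
\begin{enumerate}
\item $W$ has the crossing property;
\item no ray in $X\setminus\cl W$ has its limit set contained in $W$;
\item the family consisting of $W$ alone has no trap.
\end{enumerate}
\end{proposition}

\begin{proof}
If a ray violates 2), its image together with its limit set is a continuum violating 1). If a continuum $L$ violates 1), then $L$ meets $X\setminus\cl W$ and $\emptyset\ne L\cap\cl W\subset W$. Lemma 2, with $M=\cl W$ and $\Omega=X\setminus M$, gives a ray violating 2).

A ray violating 2) is a trap. Conversely, a trap eventually stays outside $\cl W$, by compactness, (T1) and (T2). A tail of it violates 2).
\end{proof}

\begin{example}
Every preopen set $W$ has the crossing property, because a ray with limit set in $W$ eventually enters $\inte\cl W$.

The converse fails. Let $W\subset[0,1]$ be the Cantor set with the endpoints of its gaps removed. This set is nowhere dense. A ray outside $\cl W$ stays in one gap, and the closure of that gap misses $W$. So $W$ has the crossing property.
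\end{example}

\begin{definition}
A property of subsets of metrizable compact convex sets is \emph{hereditary} if it passes from $W\subset X$ to every relatively open subset of $W$, regarded as a subset of $X$, and to every cylinder $W\times Y\subset X\times Y$. Here $Y$ is a metrizable compact convex set, and the order of the factors is ignored.
\end{definition}

\begin{example}
Openness, preopenness and the crossing property are hereditary. For an open set $O$ we have $O\cap\cl W\subset\cl(W\cap O)$, and also $\cl(W\times Y)=\cl W\times Y$. This settles preopenness.

For the crossing property we use Proposition 1. A ray outside $\cl(W\cap O)$ with limit set in $W\cap O$ is eventually in $O$, hence eventually outside $\cl W$. A ray outside $\cl W\times Y$ with limit set in $W\times Y$ projects to a ray outside $\cl W$ with limit set in $W$.
\end{example}

The next proposition shows the difference between one set that is not preopen and two such sets.

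\begin{proposition}
\leavevmode
\begin{enumerate}
\item If $W_j$ has the crossing property and $W_i$ is preopen for every $i\ne j$, then $(W_i)_{i\in I}$ has no trap.
\item For $i=1,2$, let $S_i$ be a subset of a metrizable compact convex set $Y_i$, and suppose that $S_i$ is not preopen. Then the pair
\[
W_1=S_1\times Y_2\times[0,1),\qquad W_2=Y_1\times S_2\times(0,1]
\]
has a trap in $Y_1\times Y_2\times[0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $\gamma$ be a trap. For $i\neq j$, a sequence converging to a point of $W_i$ is eventually in $\cl W_i$. So $\omega(\gamma)\cap W_i=\emptyset$ by (T2). Thus $\gamma$ is a trap for $W_j$ alone, contrary to Proposition 1.

2) Choose $w_i\in S_i\setminus\inte\cl S_i$ and points $v_i^k\notin\cl S_i$ converging to $w_i$. Let $\gamma$ be the polygonal ray which visits, for $k=0,1,2,\dots$ in turn, the points
\[
(v_1^k,v_2^k,0),\quad(v_1^k,v_2^k,1),\quad(v_1^{k+1},v_2^k,1),\quad(v_1^{k+1},v_2^k,0).
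\]
Then $\omega(\gamma)=\{w_1\}\times\{w_2\}\times[0,1]\subset W_1\cup W_2$.

The first coordinate moves only while the last equals $1$. Hence every point of the ray in $\cl W_1$ has last coordinate $1$, and no limit of such points belongs to $W_1$. In the same way, every point of the ray in $\cl W_2$ has last coordinate $0$, and no limit of such points belongs to $W_2$.
\end{proof}

\section{Existence and nonexistence of fuzzy equilibrium}

\subsection{The model}

Let $I$ be a nonempty set of agents. Agent $i$ has a compact convex action set $X_i$ in a space $E_i$, and $X=\prod_iX_i$. Following [12], a \emph{fuzzy abstract economy} is a family
\[
\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}.
\]
Here $A_i$, $B_i$ and $P_i$ assign a fuzzy subset of $X_i$ to each $x\in X$, and $a_i,b_i,p_i:X\to(0,1]$. Earlier fuzzy games go back to [9]. We put $A_i'(x)=\{y\in X_i:A_i(x)(y)\ge a_i(x)\}$, and define $B_i'$ and $P_i'$ likewise with the levels $b_i$ and $p_i$. Let
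\[
H_i(x)=A_i'(x)\cap P_i'(x),\qquad W_i=\{x\in X:H_i(x)\ne\emptyset\}.
\]
A \emph{fuzzy equilibrium} is a point $x^*$ with $x_i^*\in\overline{B_i'}(x^*)$ and $x^*\notin W_i$ for every $i$. Arbitrary correspondences $A_i',B_i',P_i'$ arise from their indicator functions, whatever the levels. In examples we therefore specify only these correspondences.

Given $D_i\subset X_i$ and $T:X\to2^{X_i}$, write $T^V(x)=(T(x)+V)\cap D_i$. The letter $V$ ranges over the open absolutely convex neighborhoods of $0$ in $E_i$.

\begin{definition}
$\Gamma$ is a \emph{w-economy} if for each $i$ there is a compact convex set $D_i\subset X_i$ such that:
\begin{enumerate}
\item $A_i'$ and $P_i'$ have convex values, $B_i'$ has nonempty convex values, and $H_i\subset B_i'$;
\item for each $V$, the correspondence $\overline{(B_i')^V}$ has nonempty convex values on $X$, and $\overline{H_i^V}$ has nonempty convex values on $W_i$;
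\item $x_i\notin\overline{H_i}(x)$ for every $x\in X$.
\end{enumerate}
\end{definition}

These are the hypotheses of [12, Theorem 2] without the openness of $W_i$. That theorem also asks for almost w-upper semicontinuity, that is, for upper semicontinuity of the correspondences in 2) for $V$ in a basis. This is automatic, since they are closed and $D_i$ is compact. We read the nonemptiness of $\overline{H_i^V}$ as a condition on $W_i$. If nonempty convex values were required on all of $X$, then [12, Theorem 1] would contradict 3).

Our main existence theorem needs less.

\begin{definition}
A \emph{gain function} for agent $i$ is a continuous function $\eta:X\times X_i\to\mathbb R$ which is concave in the second variable and satisfies $\eta(x,x_i)=0$. The economy $\Gamma$ is \emph{regular} if for each $i$ there are:
\begin{enumerate}
\item a closed correspondence $K_i\subset\overline{B_i'}$ with nonempty convex values;
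\item a gain function $\eta_i$ such that, for every $x\in W_i$, some $y\in K_i(x)$ satisfies $\eta_i(x,y)>0$.
\end{enumerate}
\end{definition}

\begin{example}
Let $A_i'=B_i'$ be closed with nonempty convex values. Let $P_i'(x)=\{y:u_i(y,x_{-i})>u_i(x)\}$, where $u_i$ is continuous and concave in $x_i$. This economy is regular, with $K_i=B_i'$ and $\eta_i(x,y)=u_i(y,x_{-i})-u_i(x)$. The constraints need not be lower semicontinuous.
\end{example}

\begin{lemma}
Let $X$ be metrizable and let $R:X\to2^{X_i}$ be closed. Let $S\subset X$ satisfy $x_i\notin\cl\co R(x)$ for all $x\in S$. Then there is a gain function $\eta$ such that $\eta(x,y)>0$ for $x\in S$ and $y\in R(x)$, and $\eta(x,\cdot)=0$ whenever $x_i\in R(x)$.
\end{lemma}

\begin{proof}
For a continuous linear functional $\ell$ with $|\ell|\le1$ on $X_i-X_i$, let
\[
U_\ell=\{x:\ell(y-x_i)>0\text{ for all }y\in R(x)\}.
\]
This set is open, since its complement is the projection of a compact set. It contains no point with $x_i\in R(x)$. By the separation theorem the sets $U_\ell$ cover $S$, and so countably many of them, $U_{\ell_n}$, cover $S$. Choose continuous functions $\varphi_n:X\to[0,2^{-n}]$ which are positive exactly on $U_{\ell_n}$. Then $\eta(x,y)=\sum_n\varphi_n(x)\ell_n(y-x_i)$ has the required properties.
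\end{proof}

\begin{lemma}
In a w-economy there are closed correspondences $R_i\subset K_i\subset\overline{B_i'}$, with values in $D_i$, such that:
\begin{enumerate}
\item $K_i$ has nonempty convex values;
\item $R_i(x)\ne\emptyset$ and $x_i\notin\cl\co R_i(x)$ for every $x\in W_i$.
\end{enumerate}
If $X$ is metrizable, the economy is regular.
\end{lemma}

\begin{proof}
Put $K_i=\bigcap_V\overline{(B_i')^V}$ and $R_i=\bigcap_V\overline{H_i^V}$. These are closed, and $R_i\subset K_i$. The sets $K_i(x)$ for $x\in X$ and $R_i(x)$ for $x\in W_i$ are intersections of downward directed families of nonempty compact convex sets. They are therefore nonempty, compact and convex.

By [12, Lemma 2], $\bigcap_V\overline{T^V}\subset\overline T$ for every correspondence $T$. Hence $K_i\subset\overline{B_i'}$ and $R_i\subset\overline{H_i}$, which gives 2). The last assertion follows from Lemma 4 with $R=R_i$ and $S=W_i$.
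\end{proof}

\subsection{Existence theorems}

\begin{theorem}
Let $\Gamma$ be a fuzzy abstract economy such that:
\begin{enumerate}
\item $X$ is metrizable;
\item $\Gamma$ is regular;
\item the family $(W_i)_{i\in I}$ has no trap.
\end{enumerate}
Then $\Gamma$ has a fuzzy equilibrium $x^*$ with $x_i^*\in K_i(x^*)$ for every $i$.
\end{theorem}

\begin{proof}
Only countably many $X_i$ have more than one point. The other agents have $W_i=\emptyset$ and can be ignored, so we take $I\subset\{1,2,\dots\}$. We assume that the conclusion fails and construct a trap.

Apply Lemma 4 with $R=K_i$ and $S=\{x:x_i\notin K_i(x)\}$. It gives a gain function $\beta_i$ such that $\beta_i(x,\cdot)$ vanishes if $x_i\in K_i(x)$, and is positive on $K_i(x)$ otherwise. After multiplication by positive constants, $|\beta_i|$ and $|\eta_i|$ are at most $2^{-i}$. Lemma 1, applied to
\[
g(x,t,y)=\sum_i\bigl(\beta_i(x,y_i)+t\eta_i(x,y_i)\bigr),
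\]
gives a continuum $L\subset X\times[0,1]$ meeting both ends. Taking points which differ from $x$ in one coordinate only, we obtain
\begin{equation}
\beta_i(x,y)+t\eta_i(x,y)\le0\qquad\text{for }(x,t)\in L,\ i\in I,\ y\in X_i.
\end{equation}
If $(x,0)\in L$, then (1) forces $x_i\in K_i(x)$ for every $i$. By our assumption,
\begin{equation}
(x,0)\in L\ \Longrightarrow\ x\in\bigcup_iW_i.
\end{equation}

For $m\ge1$ consider the compact set
\[
Q_{i,m}=\Bigl\{x\in\cl W_i:\max_{y\in X_i}\eta_i(x,y)\ge 1/m\Bigr\}.
\]
We claim that $(x,t)\notin L$ whenever $x\in Q_{i,m}$ and $t>0$. If $x_i\in K_i(x)$, then $\beta_i(x,\cdot)=0$, and a maximizer of $\eta_i(x,\cdot)$ violates (1). Suppose that $x_i\notin K_i(x)$. The set
\[
\{z\in X:\eta_i(z,y)\ge0\text{ for some }y\in K_i(z)\}
\]
is closed and contains $W_i$, so it contains $x$. Take $y\in K_i(x)$ with $\eta_i(x,y)\ge0$. Since $\beta_i(x,y)>0$, this $y$ violates (1). The claim is proved.

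Let $M=X\times\{0\}$. The set
\[
M\cup\bigcup_{i,m}\Bigl(Q_{i,m}\times\bigl[0,\tfrac1{i+m}\bigr]\Bigr)
\]
is closed, because only finitely many of its terms reach any given positive height. By the claim, its complement $\Omega$ contains $L\setminus M$. Lemma 2 gives a ray $s\mapsto(\gamma(s),\theta(s))$ in $\Omega$ with limit set in $L\cap M$. Thus $\theta(s)\to0$, and $\gamma$ satisfies (T1) by (2).

Suppose that $s_n\to\infty$ and that the points $\gamma(s_n)\in\cl W_i$ converge to $c\in W_i$. The function $\max_y\eta_i(\cdot,y)$ is continuous and positive at $c$. So there is an $m$ with $\gamma(s_n)\in Q_{i,m}$ for all large $n$. Also $\theta(s_n)\le1/(i+m)$ for all large $n$, which contradicts $(\gamma(s_n),\theta(s_n))\in\Omega$. Hence (T2) holds and $\gamma$ is a trap.
\end{proof}

Together with Proposition 2, this gives the following.

\begin{corollary}
Let $\Gamma$ be regular, with $X$ metrizable. If one improvement set has the crossing property and all the others are preopen, then $\Gamma$ has a fuzzy equilibrium.
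\end{corollary}

We do not know whether Theorem 1 extends to nonmetrizable $X$. When all the improvement sets of a w-economy are preopen, the gluing argument of [12] can be adapted, and metrizability is not needed.

\begin{theorem}
Let $\Gamma$ be a w-economy, with any set of agents, in which every $W_i$ is preopen. Then $\Gamma$ has a fuzzy equilibrium in $\prod_iD_i$.
\end{theorem}

\begin{proof}
Take $K_i$ and $R_i$ from Lemma 5, and put $S_i(x)=\cl\co R_i(x)\subset K_i(x)$. The correspondence $S_i$ is closed. Indeed, if $y\notin S_i(x)$, there are a continuous linear functional $\ell$ and a number $c$ with $\ell(y)>c$ and $\ell<c$ on $R_i(x)$, and both inequalities persist near $(x,y)$. Moreover, $S_i$ is nonempty on $\cl W_i$, because $R_i$ is closed.

Let $U_i=\inte\cl W_i$. Define $T_i=S_i$ on $U_i$ and $T_i=K_i$ elsewhere. Then $T_i$ has nonempty convex values, and
\[
\Gr T_i=\Gr S_i\cup\bigl(\Gr K_i\cap((X\setminus U_i)\times X_i)\bigr)
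\]
is closed. By the Fan--Glicksberg theorem there is $x^*$ with $x_i^*\in T_i(x^*)\subset K_i(x^*)$ for all $i$. If $x^*\in W_i$, then $x^*\in U_i$ and $x_i^*\in S_i(x^*)$, contrary to Lemma 5.
\end{proof}

\subsection{Economies without equilibrium}

All our counterexamples among w-economies come from one construction.

\begin{lemma}
Let $X=\prod_iX_i$ be metrizable, let $W_i\subset X$ for $i\in I$, and let $\gamma$ be a ray such that:
\begin{enumerate}
\item $\omega(\gamma)\subset\bigcup_iW_i$, and $\gamma$ does not meet $\cl\bigcup_iW_i$;
\item $x_i\ne\gamma(0)_i$ for every $i$ and every $x\in\cl W_i$.
\end{enumerate}
Then some w-economy with action sets $X_i$ and improvement sets exactly $W_i$ has no fuzzy equilibrium.
\end{lemma}

\begin{proof}
Let $C=\omega(\gamma)$, and take $f$ from Lemma 3 with $M=\cl\bigcup_iW_i$. Put $D_i=X_i$ and
\[
A_i'(x)=B_i'(x)=\begin{cases}\{f(x)_i\},&x\notin C,\\ X_i,&x\in C,\end{cases}
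\qquad
P_i'(x)=\begin{cases}\{\gamma(0)_i\},&x\in W_i,\\ \emptyset,&x\notin W_i.\end{cases}
\]
The correspondence $B_i'$ is closed. Since $f=\gamma(0)$ on $M\setminus C$, we have $H_i=P_i'\subset B_i'$. Thus the improvement set is $W_i$. The correspondence $\overline{H_i}$ equals $\{\gamma(0)_i\}$ on $\cl W_i$ and is empty elsewhere, so $x_i\notin\overline{H_i}(x)$ by 2). Likewise, $\overline{H_i^V}$ is a constant nonempty convex set on $\cl W_i$.

Next,
\[
\overline{(B_i')^V}(x)=(B_i'(x)+\cl V)\cap X_i.
\]
Indeed, the right side defines a closed correspondence containing $(B_i')^V$. Conversely, let $y\in X_i$ and $b\in B_i'(x)$ satisfy $y-b\in\cl V$. Then $b+\theta(y-b)\in(B_i')^V(x)$ for $0\le\theta<1$, and these points tend to $y$ as $\theta\to1$. So $\overline{(B_i')^V}$ has nonempty convex values, and we have a w-economy.

Suppose that $x_i\in\overline{B_i'}(x)$ for all $i$. Since $f$ has no fixed point, $x\in C\subset\bigcup_iW_i$. Hence $x$ is not an equilibrium.
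\end{proof}

For one agent we obtain a complete answer for each given set.

\begin{theorem}
Let $X$ be a metrizable compact convex set and let $W\subset X$. The following are equivalent:
\begin{enumerate}
\item $W$ has the crossing property;
\item every regular one-agent economy on $X$ with improvement set $W$ has a fuzzy equilibrium;
\item every one-agent w-economy on $X$ with improvement set $W$ has a fuzzy equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary 1 shows that 1) implies 2), and Lemma 5 shows that 2) implies 3). If 1) fails, Proposition 1 gives a ray outside $\cl W$ with limit set in $W$. It satisfies both hypotheses of Lemma 6, so 3) fails.
\end{proof}

With several agents, a trap need not produce a counterexample with exactly the given sets.

\begin{example}
Let $X_1=X_2=[-1,1]$, and let $G$ be the open disc with center $(1/2,0)$ and radius $1/4$. Put $W_1=\{x:x_1\ne0\}\setminus G$ and $W_2=\emptyset$. A ray running along a radius of $G$ towards its boundary is a trap. These sets occur in a w-economy: take $A_i'=B_i'=X_i$, let $P_1'(x)=\{-\operatorname{sign}x_1\}$ on $W_1$, and let all other preference values be empty.

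Nevertheless, every w-economy with these sets has an equilibrium. On $W_1$, the set $R_1(x)$ of Lemma 5 lies strictly on one side of $x_1$, and the side is locally constant. Both halves of $W_1$ are connected. Looking at $x_1=\pm1$, we see that $R_1(x)$ lies above $x_1$ on the left half and below $x_1$ on the right half. As $K_1$ is closed and convex valued, $0\in K_1(0,x_2)$ for all $x_2$. A fixed point $x_2$ of $K_2(0,\cdot)$ gives an equilibrium $(0,x_2)$.
\end{example}

The converse of Theorem 1 does hold once we allow two operations which preserve openness.

\begin{definition}
A \emph{configuration} is a finite or countable family $(X_i,W_i)_{i\in I}$ of metrizable compact convex sets $X_i$ and sets $W_i\subset\prod_jX_j$. A class of configurations is \emph{hereditary} if it is closed under:
\begin{enumerate}
\item replacing each $W_i$ by a relatively open subset;
\item replacing each $X_i$ by $X_i\times[0,1]$ and each $W_i$ by $W_i\times[0,1]^I$.
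\end{enumerate}
\end{definition}

\begin{theorem}
Let $(X_i,W_i)_{i\in I}$ be a configuration with a trap. Then there is a w-economy without fuzzy equilibrium whose action sets are $X_i\times[0,1]$ and whose improvement sets are relatively open subsets of the sets $W_i\times[0,1]^I$.

Consequently, for a hereditary class $\mathcal C$, every w-economy with configuration in $\mathcal C$ has a fuzzy equilibrium if and only if no member of $\mathcal C$ has a trap.
\end{theorem}

\begin{proof}
Take $I\subset\{1,2,\dots\}$, and let $\gamma$ be a trap. In $X\times[0,1]^I$ consider the ray $\tilde\gamma(s)=(\gamma(s),(e^{-s})_{i\in I})$. It does not meet its limit set $C=\omega(\gamma)\times\{0\}$. Define the closed sets
\[
Z_i=\cl\{\tilde\gamma(s):\gamma(s)\in\cl W_i\}\cup\{(x,t):t_i=1\},
\]
and put
\[
\widetilde W_i=\bigl\{z\in W_i\times[0,1]^I: d(z,C)<\min\{d(z,Z_i),1/i\}\bigr\}.
\]
This is a relatively open subset of $W_i\times[0,1]^I$. We verify the hypotheses of Lemma 6 for $\tilde\gamma$ and $(\widetilde W_i)$.

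Let $(c,0)\in C$. By (T1), $c\in W_i$ for some $i$. If $\tilde\gamma(s_n)\to(c,0)$, then $s_n\to\infty$, so (T2) shows that $(c,0)\notin Z_i$. Hence $(c,0)\in\widetilde W_i$. This proves $C\subset\bigcup_i\widetilde W_i$.

On $\cl\widetilde W_i$ we have $d(z,C)\le d(z,Z_i)$, and therefore
\begin{equation}
\cl\widetilde W_i\cap Z_i\subset C.
\end{equation}
A point of the ray in $\cl\widetilde W_i$ would lie in $Z_i$, hence in $C$, which is impossible. The bound $1/i$ gives $\cl\bigcup_i\widetilde W_i\subset C\cup\bigcup_i\cl\widetilde W_i$. So the ray does not meet $\cl\bigcup_i\widetilde W_i$.

Finally, (3) shows that $t_i\ne1$ on $\cl\widetilde W_i$, whereas $\tilde\gamma(0)_i=(\gamma(0)_i,1)$. Lemma 6 now gives the required economy. The last assertion of the theorem follows from this construction, Theorem 1 and Lemma 5.
\end{proof}

In [12] the openness hypothesis is imposed on each agent separately. Among hereditary hypotheses of this form, that of Theorem 2 is the weakest possible.

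\begin{theorem}
Let $\mathcal P$ be a hereditary property of subsets of metrizable compact convex sets, and let $n\ge2$. The following are equivalent:
\begin{enumerate}
\item every set with property $\mathcal P$ is preopen;
\item every w-economy with metrizable $X$ whose improvement sets all have property $\mathcal P$ has a fuzzy equilibrium;
\item statement 2) holds for economies with $n$ agents.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem 2 shows that 1) implies 2), and 2) contains 3).

Suppose that $S\subset Y$ has property $\mathcal P$ and is not preopen. Apply part 2) of Proposition 2 with $S_1=S_2=S$, regarding $Y\times[0,1]$ and $Y$ as the two action sets. The resulting configuration has a trap. Theorem 4 gives a two-agent w-economy without equilibrium, with action sets $Y\times[0,1]^2$ and $Y\times[0,1]$. Each of its improvement sets is a relatively open subset of a cylinder over $S$, so it has property $\mathcal P$. The empty set is also such a subset. We may therefore add $n-2$ agents, each with a single action and empty preferences. Thus 3) fails.
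\end{proof}

By Examples 1 and 2, the crossing property is hereditary and does not imply preopenness. Hence Corollary 1 cannot allow a second exceptional agent.

\begin{corollary}
There is a two-agent w-economy with action sets $[0,1]^3$ and $[0,1]^2$ which has no fuzzy equilibrium, although both improvement sets have the crossing property.
\end{corollary}

It remains to treat the other two equilibrium theorems of [12].

\begin{remark}
In [12, Theorem 3], on dual w-upper semicontinuous pairs, one again has $H_i\subset B_i'$, and each $\overline{(B_i')^V}$ has nonempty convex values. In addition, $P_i'(x)\subset D_i$ and $x_i\notin\overline{P_i'}(x)$ for all $x$. With $T_{i,V}=(A_i'+V)\cap D_i\cap P_i'$, the correspondence $\overline{T_{i,V}}$ is required to be semicontinuous with nonempty convex values. We read this as a condition on $\cl W_i$.

Lemma 5 holds for these economies with the same $K_i$ and with $R_i=\overline{H_i}$. Indeed, $H_i\subset B_i'\cap D_i\subset K_i$, and for $x\in W_i$ we have
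\[
\cl\co\overline{H_i}(x)\subset\overline{T_{i,V}}(x)\subset\overline{P_i'}(x).
\]
The economies of Lemma 6 belong to this class, since there $T_{i,V}=P_i'$ and $\overline{T_{i,V}}$ is constant on $\cl W_i$. Therefore Theorems 2--5 hold with this class in place of the w-economies.
\end{remark}

In [12, Theorem 4], $\cl B_i'$ is upper semicontinuous with nonempty convex values, and $\cl H_i$ has the \emph{e-USCS-property} on $W_i$. This means that for each $V$ there is an upper semicontinuous, convex valued correspondence $S_V:X\to2^{X_i}$ such that $S_V(x)\subset\cl H_i(x)+V$ and $x_i\notin\cl S_V(x)$ for $x\in W_i$. The proof given there also uses that $H_i\subset B_i'$ and that $S_V$ is nonempty on $W_i$. Even with these additions, no non-open set can be admitted in the one-agent case.

\begin{proposition}
Let $X$ be a compact convex set and let $W\subset X$ be a set which is not open. Then some one-agent economy on $X$ with improvement set $W$ satisfies all the conditions of the preceding paragraph and has no fuzzy equilibrium.
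\end{proposition}

\begin{proof}
Choose $w\in W\setminus\inte W$. Let $A'=B'=\{w\}$ on $X$, and let $P'$ equal $\{w\}$ on $W$ and be empty elsewhere. For each $V$ choose $w_V\in X\setminus W$ with $w_V-w\in V$. The constant correspondence $S_V=\{w_V\}$ verifies the e-USCS-property on $W$. The only point with $x\in\overline{B'}(x)$ is $w$, and it belongs to $W$.
\end{proof}

\end{document}
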